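# How far does the jackknife go? Sharp dimension thresholds for $Z$-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jackknife corrects the bias of an estimator using only refits on subsamples. For a functional of a $d$-dimensional $Z$-estimator, Lin, Su, Mou, Ding and Wainwright proved that the corrected estimate is asymptotically normal when the sample size satisfies $n\gtrsim d^{3/2}$, up to logarithmic factors. We determine its exact range of validity. Given four derivatives, the ordinary leave-one-out jackknife is $\sqrt n$-consistent and asymptotically normal whenever $d=o(n^{3/4})$. This condition cannot be relaxed, even for least squares with Gaussian data. More generally, given $s\ge 2k+1$ derivatives, the exact condition for the classical jackknife of order $k$ is $d=o(n^{1-1/\min\{s,2k+2\}})$. These conclusions follow from non-asymptotic bounds with no logarithmic factors in $n$ or $d$. We also show that the jackknife variance estimate is consistent for $d\le n^{1-\kappa}$, for any $\kappa>0$, given only two derivatives.

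## 1 Introduction

Many estimators are available only through a program that maps a dataset to an estimate. The jackknife is a natural way to debias such a program, since it needs neither a model nor derivatives. It is therefore useful to know how many parameters it can tolerate.

We study this question for $Z$-estimators. Let $Z_1,\dots,Z_n$ be i.i.d., and let $\theta^*\in\mathbb R^d$ solve $\mathbb E[h(Z,\theta^*)]=0$, where $h$ takes values in $\mathbb R^d$. For a subset $S\subseteq[n]$, the $Z$-estimate $\widehat\theta_S$ solves
$$\sum_{i\in S}h(Z_i,\theta)=0. \tag{1}$$
The target is $\tau^*:=\tau(\theta^*)$, for a known real function $\tau$.

### 1.1 From a sufficient condition to the exact threshold

Write $T_S:=\tau(\widehat\theta_S)$, and let $\overline T_m$ be the average of $T_S$ over all subsets of size $m$. The plug-in estimate is $\overline T_n$, and the ordinary jackknife estimate is
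$$\widehat\tau_{\rm jac}:=n\overline T_n-(n-1)\overline T_{n-1}.$$
Given integers $n=m_0>\dots>m_k\ge n/2$, the jackknife of order $k$ [Que56, SGO71] is
$$\widehat\tau_k:=\mathcal J[\overline T_m],\qquad\text{where}\quad \mathcal J[a_m]:=\sum_{j=0}^k\Big(\prod_{i\ne j}\frac{m_j}{m_j-m_i}\Big)a_{m_j}. \tag{2}$$
The classical choice is $m_j=n-j$, for which $\widehat\tau_1=\widehat\tau_{\rm jac}$. It is the hardest choice to analyze, because its weights are of order $n^k$. Our bounds are uniform over all choices.

**What is known for the jackknife:** Cattaneo et al. [CJM19] justified jackknife correction for two-step estimators with $O(\sqrt n)$ covariates. The closest work is that of Lin et al. [Lin+24]. Assuming three derivatives, their Theorem 2 approximates $\sqrt n(\widehat\tau_{\rm jac}-\tau^*)$ by a normalized i.i.d. sum, with error at most
$$C\Big\{\sqrt{d/n}+d^{3/2}/n\Big\}\log^{13/2}(n/\delta) \tag{3}$$
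with probability $1-\delta$. They prove consistency of the jackknife variance estimate in the corresponding range, and ask whether the range for variance estimation can be enlarged. Recent work on covariate adjustment [Zha+26] builds on their analysis for $d=o(n^{2/3})$. We know of no guarantee for $\widehat\tau_{\rm jac}$ beyond that exponent for general $Z$-estimators.

**Other forms of debiasing:** Larger dimensions have been reached by other estimators. These include the iterated bootstrap in Gaussian shift models [KZ21], and Taylor corrections with sample splitting [KL23, CK26]. Koltchinskii [Kol25] treats functionals of Gaussian covariance operators using combinations (2) with bounded weights. Bonhomme et al. [Bon+26] construct higher-order orthogonal moment conditions from derivatives of the moment function. None of these results covers the leave-one-out jackknife, whose large weights can cause trouble even in one dimension [JH20].

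**Results of this paper:** We show that, with a fourth derivative, the term $d^{3/2}/n$ in (3) can be replaced by $d^2/n^{3/2}$, and that $\log n$ can be removed in both cases. This is an instance of a bound for every order $k$, which gives the thresholds below.

| Estimator | Derivatives | Exact condition |
|---|---|---|
| Ordinary jackknife | $s=3$ | $d=o(n^{2/3})$ |
| Ordinary jackknife | $s\ge4$ | $d=o(n^{3/4})$ |
| Order $k$ | $s=2k+1$ | $d=o(n^{1-1/(2k+1)})$ |
| Order $k$ | $s\ge 2k+2$ | $d=o(n^{1-1/(2k+2)})$ |

Each condition is necessary and sufficient for asymptotic normality throughout the smoothness class. In particular, additional smoothness is needed to pass $n^{2/3}$. We also identify the bias that survives the correction, and extend variance estimation to $d\le n^{1-\kappa}$.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or multilinear map. The Orlicz quasi-norm associated with $\exp(x^\alpha)-1$ is $\|\cdot\|_{\psi_\alpha}$. Positive constants $c,C$ may change from line to line. They depend only on $k$ and the fixed parameters of Section 2.1, and never on $n$, $d$, $\delta$ or the sizes $m_j$.

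## 2 Main results

Section 2.1 gives the conditions, and Section 2.2 the finite-sample bounds. Sections 2.3 and 2.4 develop their consequences for inference.

### 2.1 Conditions and examples

Fix an integer $s\ge2$ and $\kappa\in(0,1)$, and assume throughout that $d\le n^{1-\kappa}$. The parameter space $\Theta$ is open and convex, has diameter at most $\rho$, and contains the closed ball of radius $r_0$ about $\theta^*$.

**(Smooth)** The function $\tau$ is $s$ times continuously differentiable on $\Theta$, with $\|\nabla^j\tau\|\le L$ for $1\le j\le s$.

**(Tail)** Each $h(z,\cdot)$ is $s$ times continuously differentiable on $\Theta$. There are $\alpha,\sigma>0$ such that, for all unit vectors $u,v_1,\dots,v_s$,
$$\|\langle u,h(Z,\theta^*)\rangle\|_{\psi_\alpha}\le\sigma,\qquad \sup_{\theta\in\Theta}\|\langle u,\nabla h(Z,\theta)v_1\rangle\|_{\psi_1}\le\sigma,$$
$$\Big\|\sup_{\theta\in\Theta}\big|\langle u,\nabla^jh(Z,\theta)[v_1,\dots,v_j]\rangle\big|\Big\|_{\psi_\alpha}\le\sigma\qquad(2\le j\le s).$$

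**(Conv)** The matrix $\mathbf J:=\mathbb E[\nabla h(Z,\theta^*)]$ satisfies $\sigma_{\min}(\mathbf J)\ge\gamma>0$. Each estimate $\widehat\theta_S$ that is used takes values in $\Theta$, solves (1) whenever (1) has a solution in $\Theta$, and satisfies, for a constant $K$,
$$\mathbb P\big(\|\widehat\theta_S-\theta^*\|>n^{-\kappa/4}\big)\le K\exp(-n^{1/K}). \tag{4}$$

For $s=3$, the first two conditions follow from those of [Lin+24], with $\alpha=2/5$. The bound (4) follows from their convergence condition, applied at the sample sizes $m_j$ with $\delta=\exp(-n^{\kappa/4})$. It is automatic when (1) almost surely has at most one solution (Lemma 1). The fixed interior radius $r_0$ is an addition to their conditions.

**Example 1 (Regression).** Let $h(Z,\theta)=Xf(Y,\langle X,\theta\rangle)$, where $X$ and $f(Y,\langle X,\theta^*\rangle)$ are sub-Gaussian. Suppose that the first $s$ derivatives of $f$ in its second argument are bounded. The $j$-th derivative in (Tail) is then bounded by a product of $j+1$ sub-Gaussian variables, so (Tail) holds with $\alpha=2/(s+1)$. This covers least squares, pseudo-Huber regression and logistic regression for every $s$, whether or not the model is correctly specified.

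**Example 2 (Inverse propensity weighting).** Consider the IPW estimator with a logistic propensity score, under the sub-Gaussian and strong overlap assumptions of [Lin+24, Appendix F.3]. Derivatives of its additional equation with respect to the logistic parameter $\beta$ involve products $Ye^{\pm\langle X,\beta\rangle}\prod_a\langle X,v_a\rangle$. Strong overlap bounds the exponential, so (Tail) again holds for every $s$.

### 2.2 Non-asymptotic bounds

Define the influence function, the noise term and its variance by
$$\phi(z):=-\langle\nabla\tau(\theta^*),\mathbf J^{-1}h(z,\theta^*)\rangle,\qquad W_n:=\frac1{\sqrt n}\sum_{i=1}^n\phi(Z_i),\qquad \nu^2:=\mathbb E[\phi(Z)^2].$$
Put $s_k:=\min\{s,2k+2\}$.

**Theorem 1.** *Assume (Smooth), (Tail) and (Conv), and let $0\le k\le s/2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Big|\sqrt n(\widehat\tau_k-\tau^*)-W_n\Big|\le C\Big\{\sqrt{\frac dn}+\sqrt n\Big(\frac dn\Big)^{s_k/2}\Big\}\log^C(e/\delta). \tag{5}$$
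*In particular, when $s\ge4$, the ordinary jackknife satisfies*
$$\Big|\sqrt n(\widehat\tau_{\rm jac}-\tau^*)-W_n\Big|\le C\Big\{\sqrt{\frac dn}+\frac{d^2}{n^{3/2}}\Big\}\log^C(e/\delta).$$

See Section 4.1 for the proof.

Integrating the tail bound with $k=\lceil s/2\rceil-1$ gives a mean-squared error of at most $C\{n^{-1}+(d/n)^s\}$. Koltchinskii and Zhilova [KZ21, Theorem 2.2] show that this is the order of the minimax risk for the hardest functional in the unit ball of $C^s$, in the model $\mathcal N(\theta,\mathbf I_d)$ with $\|\theta\|\le1$. That model satisfies our conditions. Thus no estimator has a better worst-case rate than the classical jackknife of the appropriate order.

One more derivative reveals the bias that remains after correction.

**Theorem 2.** *Assume the conditions of Theorem 1 with $s\ge2k+3$. There are numbers $B_1,\dots,B_{k+1}$, not depending on the sample size, such that $|B_j|\le Cd^j$ and*
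$$\Big|\mathbb E[T_{[n]}]-\tau^*-\sum_{j=1}^{k+1}\frac{B_j}{n^j}\Big|\le C\Big(\frac dn\Big)^{k+3/2}. \tag{6}$$
*Moreover, with probability at least $1-\delta$,*
$$\Big|\sqrt n(\widehat\tau_k-\tau^*)-W_n-\frac{(-1)^k\sqrt n\,B_{k+1}}{m_0\cdots m_k}\Big|\le C\Big\{\sqrt{\frac dn}+\sqrt n\Big(\frac dn\Big)^{k+3/2}\Big\}\log^C(e/\delta). \tag{7}$$

This is also proved in Section 4.1.

There is a specific obstacle to passing $n\asymp d^{3/2}$. The empirical tensor $n^{-1}\sum_i\nabla^2h(Z_i,\theta)$ can have operator norm of order $d^{3/2}/n$, as one sees by evaluating $n^{-1}\sum_iX_i^{\otimes3}$ in the direction of $X_1$. Higher derivatives are worse. Lemma 5 below shows that these tensors remain bounded, for all $d\le n^{1-\kappa}$, provided that all but two of their arguments are insensitive to each single observation.

### 2.3 Sharp thresholds for asymptotic normality

Call a sequence of problems *regular* if it satisfies the conditions of Section 2.1 with fixed parameters, and $\nu$ is bounded away from zero.

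**Corollary 1.** *Let $s\ge\max\{2,2k+1\}$, and let $d=d_n\le n^{1-\kappa}$.*

*(a) If $d=o(n^{1-1/s_k})$, then every regular sequence satisfies $\sqrt n(\widehat\tau_k-\tau^*)/\nu\to\mathcal N(0,1)$ in distribution.*

*(b) Otherwise, there is a regular sequence with these dimensions for which this convergence fails.*

See Section 4.2 for the proof.

### 2.4 Variance estimation and confidence intervals

The jackknife variance estimate is
$$\widehat V_{\rm jac}^2:=\frac{n-1}n\sum_{i=1}^n\big(T_{[n]\setminus i}-\overline T_{n-1}\big)^2 .$$

**Proposition 1.** *Assume (Smooth) and (Tail) with $s=2$, and (Conv) for subsets of size $n$ and $n-1$. With probability at least $1-\delta$,*
$$\big|n\widehat V_{\rm jac}^2-\nu^2\big|\le C\sqrt{d/n}\,\log^C(e/\delta).$$

The proof is in Appendix C. By Slutsky's lemma, normal intervals with center $\widehat\tau_k$ and standard error $\widehat V_{\rm jac}$ then have asymptotically exact coverage throughout the range of Corollary 1(a). The variance estimate can be inconsistent when $d/n$ tends to a positive constant [EP18]. Proposition 1 therefore settles, at the level of exponents, the question raised in [Lin+24, Section 2.4].

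## 3 Quadratic functionals in linear regression

The threshold $n^{3/4}$ is attained in the first simulation model of [Lin+24]. Let $Y=\langle X,\theta^*\rangle+\zeta$, with $X\sim\mathcal N(0,\mathbf I_d)$ and $\zeta\sim\mathcal N(0,1)$ independent. Suppose that $\|\theta^*\|=1$, and estimate $\tau(\theta^*)=\|\theta^*\|^2$ using least squares.

**Corollary 2.** *In this model, let $m_j=n-j$ and $d\le n^{1-\kappa}$. If $d/n^{1-1/(2k+2)}\to\lambda\in[0,\infty)$, then*
$$\sqrt n(\widehat\tau_k-\tau^*)\to\mathcal N\big((-1)^k\lambda^{k+1},\,4\big)\quad\text{in distribution}.$$
*If the ratio tends to infinity, then $\sqrt n|\widehat\tau_k-\tau^*|\to\infty$ in probability.*

See Section 4.2 for the proof. In particular, the ordinary jackknife overcorrects when $d\sim\lambda n^{3/4}$, and its limit is $\mathcal N(-\lambda^2,4)$.

## 4 Proofs

### 4.1 Proofs of Theorems 1 and 2

We first replace each $Z$-estimate by a bounded number of fixed-point iterations. We then split the result into a polynomial in empirical averages and a remainder. The action of the jackknife on the polynomial can be computed. For the remainder, we prove bounds on repeated leave-one-out differences that offset the large weights in (2).

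All the claims are immediate for bounded $n$, so we assume $n\ge C$.

#### 4.1.1 Conventions

Put $\varepsilon:=\sqrt{d/n}\le n^{-\kappa/2}$. Write $X=\mathcal O(\beta)$ if
$$(\mathbb E\|X\|^p)^{1/p}\le Cp^C\beta\qquad\text{for all }p\ge2.$$
Up to constants, this is equivalent to $\|X\|\le C\beta\log^C(e/\delta)$ holding with probability $1-\delta$ for every $\delta$. Such bounds are always uniform over the indices, subsets and deterministic unit vectors involved. An event is *rare* if its probability is at most $C\exp(-n^c)$. We use three standard rules.

- The notation respects sums and products. A maximum of $n^C$ variables that are $\mathcal O(\beta)$ is $\mathcal O(\beta\log^Cn)$.
- If $X=\mathcal O(1)$, then $\{\|X\|>n^c\}$ is rare. If $X=\mathcal O(n^C)$ and $E$ is rare, then $X1_E=\mathcal O(n^{-a})$ for each fixed $a$.
- By Burkholder's inequality, a sum of at most $n$ real martingale differences, each $\mathcal O(\beta)$, is $\mathcal O(\sqrt n\beta)$.

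Let $\mathbb B:=\{x:\|x\|\le r_0\}$ and $g(z,x):=-\mathbf J^{-1}h(z,\theta^*+x)$. Thus $\mathbb Eg(Z,0)=0$ and $\mathbb E\nabla g(Z,0)=-\mathbf I$.

A *gauge* is a function $N(z;v_1,\dots,v_j)$, with a bounded number of vector slots, that is a seminorm in each slot and satisfies $N(Z;v_1,\dots,v_j)=\mathcal O(1)$ for deterministic unit vectors. By (Tail), the following are gauges, after discarding a null set:
$$N_0(z;u):=|\langle u,g(z,0)\rangle|,\qquad N_1(z;u,v):=|\langle u,\nabla g(z,0)v\rangle|,$$
$$N_j(z;u,v_1,\dots,v_j):=\sup_{x\in\mathbb B}|\langle u,\nabla^jg(z,x)[v_1,\dots,v_j]\rangle|\qquad(2\le j\le s).$$

Any slot of a gauge can be *removed* at a cost of $\sqrt d$. Indeed, by Cauchy–Schwarz,
$$N(z;y,v_2,\dots)\le\sqrt d\,\|y\|\,N'(z;v_2,\dots),\qquad N'(z;v_2,\dots):=\Big\{\frac1d\sum_{a=1}^dN(z;e_a,v_2,\dots)^2\Big\}^{1/2}, \tag{8}$$
and $N'$ is a gauge by Minkowski's inequality. Removing all slots gives the crude $\mathcal O(n^C)$ bounds that we use on rare events.

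Suppose that $y_1,\dots,y_j$ are $\mathcal O(1)$ and jointly independent of $Z_l$, and that $y_1',\dots,y_j'$ are $\mathcal O(n^{-1/2})$. Then
$$N(Z_l;y_1+y_1',\dots,y_j+y_j')=\mathcal O(1). \tag{9}$$
To see this, expand by subadditivity, remove each slot holding some $y_a'$, and condition on the $y_a$.

#### 4.1.2 Replacing the estimate by an iterate

Fix a smooth function $\omega$ on $\mathbb R$ with $\omega(t)=1/t$ for $t\ge1/2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[0,r_0^2/4]$ and vanishes on $[r_0^2,\infty)$. The map $\Pi(x):=\chi(\|x\|^2)x$ takes values in $\mathbb B$, and its derivatives are bounded independently of $d$. For every $S\subseteq[n]$, define
$$\Phi_S(x):=x+\frac{\omega(|S|/n)}n\sum_{l\in S}g(Z_l,x),\qquad \Delta_S^{(0)}:=0,\qquad \Delta_S^{(a+1)}:=\Pi\big(\Phi_S(\Delta_S^{(a)})\big).$$
Set $M:=\lceil8(k+2)/\kappa\rceil$ and $\Delta_S:=\Delta_S^{(M)}$.

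**Lemma 1.** *Assume (Tail) and $\sigma_{\min}(\mathbf J)\ge\gamma$, and let $|S|\ge n/2$. Outside a rare event, (1) has exactly one solution within distance $n^{-\kappa/4}$ of $\theta^*$. Moreover, $n^{-1}\sum_{l\in S}g(Z_l,\Delta_S)=\mathcal O(n^{-k-2})$. If (Conv) holds for $S$, then $\widehat\theta_S=\theta^*+\Delta_S+\mathcal O(n^{-k-2})$.*

See Appendix A.1 for the proof.

Let $g^\circ(z,\cdot)$ and $\tau^\circ$ be the Taylor polynomials of degree $s-1$, at zero, of $g(z,\cdot)$ and $\tau(\theta^*+\cdot)$. Define $\Phi_S^\circ$ by using $g^\circ$ in place of $g$, and set
$$P_S^{(0)}:=0,\qquad P_S^{(a+1)}:=\Phi_S^\circ(P_S^{(a)}),\qquad P_S:=P_S^{(M)}.$$
The *polynomial part* is $\tau^\circ(P_S)$, and the *remainder* is $R_S:=\tau(\theta^*+\Delta_S)-\tau^\circ(P_S)$.

#### 4.1.3 Controlling the remainder

An *array on* $I\subseteq[n]$ is a family $V=(V_S)_{S\subseteq I}$ of vector-valued functions of the data, such that $V_S$ does not depend on $Z_l$ for $l\in I\setminus S$. For $i\in I$, define three arrays on $I\setminus i$ by
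$$V^{-i}_S:=V_S,\qquad V^{+i}_S:=V_{S\cup i},\qquad D_iV:=V^{+i}-V^{-i}.$$
Define an array on $I$ by $(\mathcal LV)_S:=\sum_{i\in S}(V_S-V_{S\setminus i})$.

We write $V\in\mathcal C_0(\beta)$ if $V_S=\mathcal O(\beta)$ for all $S$. For $q\ge1$, we write $V\in\mathcal C_q(\beta)$ if
$$V\in\mathcal C_{q-1}(\beta),\qquad D_iV\in\mathcal C_{q-1}(\beta/\sqrt n)\ \text{ for all }i,\qquad \mathcal LV\in\mathcal C_{q-2}(\beta)\ \text{ when }q\ge2 .$$
The last requirement expresses cancellation, since $\mathcal LV$ is a sum of up to $n$ differences of size $\beta/\sqrt n$. For an array on $[n]$, let $\overline V_m$ be its average over subsets of size $m$.

**Lemma 2.** *(a) We have $\mathcal J[1]=1$, and $\mathcal J[m^{-j}]=0$ for $1\le j\le k$. Furthermore, $\mathcal J[m^{-k-1}]=(-1)^k/(m_0\cdots m_k)$, and $|\mathcal J[m^{-j}]|\le Cn^{-j}$ for each fixed $j\ge0$.*

*(b) If $V\in\mathcal C_{2k}(\beta)$ is a real array on $[n]$, then $\mathcal J[\overline V_m]=\mathcal O(\beta)$.*

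**Lemma 3.** *We have $\Delta\in\mathcal C_s(\varepsilon)$ and $R\in\mathcal C_s(\varepsilon^s)$.*

See Appendices A.2 and B for the proofs. Lemma 3 is the main step.

#### 4.1.4 Controlling the polynomial part

**Lemma 4.** *There are boundedly many numbers $B_1,B_2,\dots$, not depending on the sample size and satisfying $|B_j|\le Cd^j$, such that*
$$\overline{\tau^\circ(P)}_m=\tau^*+\frac{W_n}{\sqrt n}+\sum_{j\ge1}\frac{B_j}{m^j}+\Gamma_m\qquad(n/2\le m\le n),$$
*where $\mathbb E\Gamma_m=0$ and $\mathcal J[\Gamma_m]=\mathcal O(\varepsilon/\sqrt n)$.*

See Appendix A.3 for the proof.

#### 4.1.5 Combining the bounds

By Lemmas 1 and 4, for $m\in\{m_0,\dots,m_k\}$,
$$\overline T_m=\tau^*+\frac{W_n}{\sqrt n}+\sum_{j\ge1}\frac{B_j}{m^j}+\Gamma_m+\overline R_m+\mathcal O(n^{-k-2}). \tag{10}$$
Apply $\mathcal J$. Its weights are at most $n^k$ in absolute value, so the last term contributes $\mathcal O(n^{-2})$. Since $s\ge2k$, Lemmas 2 and 3 give
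$$\widehat\tau_k=\tau^*+\frac{W_n}{\sqrt n}+\frac{(-1)^kB_{k+1}}{m_0\cdots m_k}+\mathcal O\Big(\frac\varepsilon{\sqrt n}+\varepsilon^{2k+4}+\varepsilon^s\Big).$$
The term containing $B_{k+1}$ has absolute value at most $C\varepsilon^{2k+2}$, which proves (5). When $s\ge2k+3$, the same display proves (7), and taking expectations in (10) with $m=n$ proves (6). ∎

### 4.2 Proofs of the corollaries

**Proof of Corollary 1.** Since $\phi(Z)=\mathcal O(1)$, Lyapunov's theorem gives $W_n/\nu\to\mathcal N(0,1)$. Put $t:=s_k$ and $b_n:=\sqrt n\,\varepsilon^t$. The condition in (a) says that $b_n\to0$, so (a) follows from Theorem 1.

For (b), note that $t\in\{2k+1,2k+2\}$. Take $Z\sim\mathcal N(0,\mathbf I_d)$ and $h(z,\theta)=z-\theta$, with $\Theta$ the open unit ball. Let $\widehat\theta_S$ be the sample mean when it lies in $\Theta$, and zero otherwise. Set
$$\tau(\theta):=\theta_1+(\|\theta\|^2+\eta^2)^{t/2},\qquad\eta:=n^{-2k-2}.$$
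If $t$ is even, then $\tau$ is a polynomial in $\theta_1$ and $\|\theta\|^2$. If $t$ is odd, then $t=s$, and the $j$-th derivative of $y\mapsto\|y\|^t$ at $y=(\theta,\eta)$ has norm at most $C\|y\|^{t-j}$. In both cases (Smooth) holds, and the sequence is regular with $\nu=1$.

The sample mean leaves $\Theta$ only on a rare event. Hence $\mathbb E\overline T_m-\tau^*=m^{-t/2}\,\mathbb E\|Z\|^t+\mathcal O(\eta)$. The quantity $\mathcal J[m^{-t/2}]$ is a $k$-th divided difference of $m^{k-t/2}$. By the mean value theorem, it equals $\binom{k-t/2}{k}\mu^{-t/2}$ for some $\mu\in[n/2,n]$. The binomial coefficient is nonzero, and $\mathbb E\|Z\|^t\ge d^{t/2}$. Since $n^k\eta=o(\varepsilon^t)$, the variable $E_n:=\sqrt n(\widehat\tau_k-\tau^*)$ satisfies $|\mathbb EE_n|\ge cb_n$.

By Theorem 1, $E_n/(1+b_n)$ is bounded in $L^2$. Pass to a subsequence on which $b_n$ has a limit in $(0,\infty]$. If $E_n$ converged to $\mathcal N(0,1)$, uniform integrability would give $\mathbb EE_n/(1+b_n)\to0$, a contradiction. ∎

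**Proof of Corollary 2.** Let $\Theta$ be the open ball of radius two about the origin, and replace any least-squares estimate outside $\Theta$ by zero. The conditions hold for every $s$, and $\nu^2=4$. By Lemma 1, each replacement occurs only on a rare event. Only polynomially many subsets are used, so $\widehat\tau_k$ is unchanged with probability tending to one.

To identify $B_{k+1}$, hold $d$ fixed and let the sample size $m$ grow. The unmodified estimate $\widetilde\theta_m$ is unbiased, and $\|\widetilde\theta_m-\theta^*\|^2$ is distributed as a ratio $\chi^2_d/\chi^2_{m-d+1}$ of independent variables. Therefore
$$\mathbb E\|\widetilde\theta_m\|^2-1=\frac d{m-d-1}=\sum_{j\ge1}\frac{d(d+1)^{j-1}}{m^j}.$$
Fourth moments stay bounded, so the replacement changes this expectation by less than any power of $1/m$. Comparison with (6) gives $B_{k+1}=d(d+1)^k$. Both claims now follow from (7). ∎

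## 5 Discussion

For smooth $Z$-estimators, the ordinary jackknife lowers the required sample size from $d^2$ to $d^{4/3}$, and in general no further. Each additional order of correction removes one more power of $d/n$ from the bias, until the smoothness of the problem becomes the constraint. At that point the jackknife has the minimax rate.

The analysis has limitations. Unlike [Lin+24], we do not track how the constants depend on the problem parameters, nor the power of $\log(e/\delta)$. The order $k$ is fixed, and the classical jackknife of that order needs on the order of $n^k$ refits. Finally, our proof does not decide whether $d=o(n)$ alone suffices for variance estimation.

## Appendix A. Proofs of Lemmas 1, 2 and 4

### A.1 Proof of Lemma 1

Put $r:=n^{-\kappa/4}$. Since $|S|\ge n/2$, we have $\Phi_S(x)=x+|S|^{-1}\sum_{l\in S}g(Z_l,x)$.

Fix $x\in\mathbb B$ and unit vectors $u,v$. By Bernstein's inequality, $\langle u,\nabla\Phi_S(x)v\rangle$ is within $r/4$ of its mean, except with probability $2\exp(-cn^{1-\kappa/2})$. Take a union bound over $1/4$-nets for $u$ and $v$, and an $n^{-3}$-net for $x$. The logarithm of the total cardinality is at most $Cd\log n=o(n^{1-\kappa/2})$. By (8), the Lipschitz constant of $\nabla\Phi_S$ is $\mathcal O(d^{3/2})$, and so is at most $n^2$ outside a rare event. Also $\Phi_S(0)=\mathcal O(\varepsilon)$, by bounding each coordinate. Thus, outside a rare event,
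$$\sup_{x\in\mathbb B}\|\nabla\Phi_S(x)-\mathbb E\nabla\Phi_S(x)\|\le r,\qquad\|\Phi_S(0)\|\le r/2 .$$

We have $\|\mathbb E\nabla\Phi_S(x)\|\le C\|x\|$. On the ball of radius $r$, the map $\Phi_S$ therefore has Lipschitz constant at most $Cr\le n^{-\kappa/8}\le1/2$, and maps the ball into itself. It has a unique fixed point $x_S$ there, which proves the first claim.

The map $\Pi$ is the identity on this ball. Hence $\|\Delta_S-x_S\|\le n^{-\kappa M/8}\le n^{-k-2}$ and $\|\Phi_S(\Delta_S)-\Delta_S\|\le2n^{-k-2}$. Under (Conv), $\widehat\theta_S=\theta^*+x_S$ outside a rare event. Crude bounds on the rare events complete the proof. ∎

### A.2 Proof of Lemma 2

By definition, $\mathcal J[a_m]$ is the divided difference of $m^ka_m$ at $m_0,\dots,m_k$. Part (a) follows from the formulas for divided differences of polynomials and of $1/m$, together with the mean value theorem.

Part (b) is trivial for $k=0$, so let $k\ge1$. Write $[\,\cdot\,]$ for divided differences of a fixed sequence. Let $a<b$ be the extreme nodes and $Y$ the remaining nodes. If $t\in(a,b)$ is an integer that is not a node, then
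$$(b-a)[a,Y,b]=(t-a)[a,Y,t]+(b-t)[t,Y,b].$$
By induction on $b-a$, the quantity $\mathcal J[a_m]$ is a convex combination of the values $\partial^k(m^ka_m)/k!$ with $m_k+k\le m\le n$. Here $\partial a_m:=a_m-a_{m-1}$.

We claim that $V\in\mathcal C_{2j}(\beta)$ implies $\partial^j\overline V_m=\mathcal O(\beta n^{-j})$ for $n/2+j\le m\le n$. This is clear for $j=0$. Averaging the definition of $\mathcal L$ gives
$$\partial\overline V_m=m^{-1}\,\overline{(\mathcal LV)}_m .$$
Since $\mathcal LV\in\mathcal C_{2j-2}(\beta)$, the claim follows by induction and the Leibniz rule for differences. One more use of that rule gives $\partial^k(m^k\overline V_m)=\mathcal O(\beta)$. ∎

### A.3 Proof of Lemma 4

**Expansion over trees.** Put $G_j:=\mathbb E\nabla^jg(Z,0)/j!$ and $\xi_j(z):=\nabla^jg(z,0)/j!-G_j$. Since $G_0=0$ and $G_1=-\mathbf I$, for $|S|=m\ge n/2$ we have
$$\Phi_S^\circ(x)=\sum_{j=2}^{s-1}G_j[x,\dots,x]+\sum_{j=0}^{s-1}\frac1m\sum_{l\in S}\xi_j(Z_l)[x,\dots,x].$$
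Iterating expresses $\tau^\circ(P_S)-\tau^*$ as a sum over boundedly many rooted trees, as is usual for von Mises expansions (compare [Bon+26]). A root with $j$ children carries the tensor $\nabla^j\tau(\theta^*)/j!$. Any other vertex with $j$ children carries either $G_j$, with $j\ge2$, or an average of $\xi_j$. We call vertices of the latter kind *random*. Tensors are contracted along the edges.

All leaves are random. Hence exactly one tree has a single random vertex. Its value is $m^{-1}\sum_{l\in S}\phi(Z_l)$, whose average over $S$ is $W_n/\sqrt n$.

A tree with $q\ge2$ random vertices has value $m^{-q}\sum_{l_1,\dots,l_q\in S}Q(Z_{l_1},\dots,Z_{l_q})$, where $Q$ is centered in each argument. Group the indices according to the partition $\pi$ of the random vertices that records which indices coincide. If $\pi$ has $r$ blocks, let $Q_\pi(z_1,\dots,z_r)$ be the resulting kernel, and let $U_\pi$ be its average over distinct indices in $[n]$. The average of the tree over $S$ is then
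$$\sum_\pi a_\pi(m)U_\pi,\qquad a_\pi(m):=\frac{m(m-1)\cdots(m-r+1)}{m^q}. \tag{11}$$
The function $a_\pi$ is a linear combination of powers $m^{-j}$ with $j\ge q-r$.

**Size of the kernels.** We claim that, for every $A\subseteq[r]$,
$$\mathbb E\big[Q_\pi(Z_1,\dots,Z_r)\mid (Z_a)_{a\in A}\big]=\mathcal O\big(d^{\,q-r+(|A|-1)_+/2}\big). \tag{12}$$

Merge the vertices within each block of $\pi$. This gives a connected multigraph with the same edges and $q-r$ fewer vertices. Deleting $q-r$ suitable edges leaves a spanning tree. Write the contraction along each deleted edge as a sum over the $d$ basis vectors. This expresses $Q_\pi$ as a sum of $d^{q-r}$ contractions over a tree. In each of them, the vertices carry independent multilinear forms. By Hölder's inequality, each form is $\mathcal O(1)$ at deterministic unit vectors.

Conditional expectation replaces the form at each block outside $A$ by its mean, which has bounded operator norm. Root the tree at a block in $A$, or anywhere if $A$ is empty, and contract from the leaves. The vectors entering a vertex are independent of its form. Relative to the product of their norms, the output of a deterministic vertex has size at most $C$. The output of a random vertex other than the root has $d$ coordinates, and so has relative size $\mathcal O(\sqrt d)$. The scalar output of the root has relative size $\mathcal O(1)$. This proves (12).

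**Means and fluctuations.** If $r=q$, then $\mathbb EU_\pi=0$. Otherwise $|\mathbb EU_\pi|\le Cd^{q-r}$. Summing the means of (11) over all trees therefore gives $\sum_{j\ge1}B_jm^{-j}$ with $|B_j|\le Cd^j$. Let $\Gamma_m$ be the sum of the centered parts.

The Hoeffding decomposition writes $U_\pi-\mathbb EU_\pi$ as a sum of completely degenerate $U$-statistics, indexed by the nonempty sets $A\subseteq[r]$. The kernel for $A$ is an alternating sum of conditional expectations over subsets of $A$, so it obeys the bound (12). For each ordering of the indices, apply Burkholder's inequality $|A|$ times. This shows that the corresponding $U$-statistic is $\mathcal O(d^{q-r}n^{-1/2}\varepsilon^{|A|-1})$.

Lemma 2(a) gives $|\mathcal J[a_\pi(m)]|\le Cn^{r-q}$. The contribution to $\mathcal J[\Gamma_m]$ is thus
$$\mathcal O\big(n^{-1/2}\varepsilon^{2(q-r)+|A|-1}\big).$$
If $r<q$, the exponent of $\varepsilon$ is at least two. If $r=q$, only $A=[q]$ contributes, and the exponent is $q-1\ge1$. ∎

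## Appendix B. Leave-one-out calculus: Proof of Lemma 3

We show that the classes $\mathcal C_q$ are preserved by the operations used in the iteration. The probabilistic input is the following bound, proved in Appendix D.

**Lemma 5 (Stable directions).** *Let $N$ be a gauge with $j+2$ slots, where $j\ge0$, and let $S\subseteq[n]$. Let $V=(V^1,\dots,V^j)$ be a function of the data with $V=\mathcal O(1)$. Suppose that, for each $l\in S$, it differs by $\mathcal O(n^{-1/2})$ from a function of the data that does not involve $Z_l$. Then*
$$\sup_{\|u\|,\|v\|\le1}\ \frac1n\sum_{l\in S}N(Z_l;u,v,V^1,\dots,V^j)=\mathcal O(1).$$

The lemma also applies with a single free slot $u$, since we may multiply the gauge by $\|v\|$.

### B.1 Elementary operations

Given arrays $F^l$ on $I\setminus l$, one for each $l\in I$, define an array on $I$ by
$$(\mathsf A_lF^l)_S:=\frac1n\sum_{l\in S}F^l_{S\setminus l}.$$
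Thus $\mathcal LV=n\,\mathsf A_iD_iV$. Two such averages commute, as do restrictions, shifts and differences at distinct indices. Direct substitution gives
$$\mathcal L(V^{-l})=(\mathcal LV)^{-l},\qquad \mathcal L(V^{+l})=(\mathcal LV)^{+l}-D_lV, \tag{13}$$
$$D_i\mathsf A_lF^l=n^{-1}F^i+\mathsf A_lD_iF^l,\qquad \mathcal L\mathsf A_lF^l=\mathsf A_lF^l+\mathsf A_l\mathcal LF^l. \tag{14}$$
Put $V^{i,t}:=(1-t)V^{-i}+tV^{+i}$. For a sufficiently differentiable $f$ on a convex set containing the values of $V$, Taylor's formula gives
$$\sqrt n\,D_if(V)=\int_0^1\nabla f(V^{i,t})[\sqrt nD_iV]\,dt, \tag{15}$$
$$\mathcal Lf(V)=\nabla f(V)[\mathcal LV]-\mathsf A_i\int_0^1t\,\nabla^2f(V^{i,t})[\sqrt nD_iV,\sqrt nD_iV]\,dt. \tag{16}$$
For (16), expand each $f(V_{S\setminus i})$ about $V_S$.

By Minkowski's inequality, the classes $\mathcal C_q(\beta)$ are closed under boundedly many sums and under integrals over $t\in[0,1]$ with bounded weights. We refer to these operations as *combinations*.

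**Lemma 6.** *(a) If $V\in\mathcal C_q(\beta)$, then $V^{\pm l}\in\mathcal C_q(\beta)$. If $F^l\in\mathcal C_q(\beta)$ for all $l$, then $\mathsf A_lF^l\in\mathcal C_q(\beta)$.*

*(b) Let $V\in\mathcal C_q(1)$ take values in a convex set. Let $f$ be a deterministic $C^q$ map on that set, with $\|\nabla^af(x)\|\le C(1+\|x\|)^C$ for $0\le a\le q$. Then $f(V)\in\mathcal C_q(1)$.*

*Proof.* All claims are immediate for $q=0$. Part (a) follows by induction from (13) and (14). For (b), the maps $(x,v)\mapsto\nabla f(x)[v]$ and $(x,v)\mapsto\nabla^2f(x)[v,v]$ satisfy the hypothesis at orders $q-1$ and $q-2$ respectively. Apply the induction hypothesis and part (a) to (15) and (16). ∎

### B.2 Empirical averages

Let $\mathbf K(z,x)$ be a $j$-linear map from $(\mathbb R^d)^j$ to $\mathbb R^d$, with $j\ge0$, defined for $x$ in a convex set. Call it *$q$-regular* if it is $C^q$ in $x$ and, for each $0\le a\le q$, there is a gauge $\widetilde N_a$ such that
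$$\big|\langle u,\nabla^a\mathbf K(z,x)[v_1,\dots,v_{j+a}]\rangle\big|\le\widetilde N_a(z;u,v_1,\dots,v_{j+a},x,\dots,x).$$
The number of slots filled by $x$ is bounded, and may be zero. If $\mathbf K$ is $q$-regular with $q\ge1$, then $\nabla\mathbf K$ is $(q-1)$-regular.

A *term of level $q$ on $I$* is a family
$$F^l=\mathbf K(Z_l,X^{+l})[Y^{1,l},\dots,Y^{j,l}],\qquad l\in I.$$
Here $\mathbf K$ is $q$-regular, and the *base point* $X\in\mathcal C_q(1)$ is an array on $I$ with values in the domain of $\mathbf K$. Each argument is of one of two kinds.

- A *common* argument is $V^{+l}$, for a single array $V\in\mathcal C_q(1)$ on $I$.
- A *small* argument is any family of arrays on $I\setminus l$ belonging to $\mathcal C_q(n^{-1/2})$.

We say that the base point or a common argument has *grade* $b$ if the underlying array belongs to $\mathcal C_b(1)$.

**Lemma 7.** *Let $F$ be a term of level $q$.*

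*(a) If the base point and all common arguments have grade $q+1$, then $F^l\in\mathcal C_q(\sqrt d)$.*

*(b) If the base point and all but at most one common argument have grade $1$, then $\mathsf A_lF^l\in\mathcal C_q(1)$. This hypothesis is automatic for $q\ge1$.*

*Proof.* We first record how differences act on a term whose base point and common arguments have grade $b\ge q$. Apply (15) and (16) to the map $(x,y_1,\dots,y_j)\mapsto\mathbf K(Z_l,x)[y_1,\dots,y_j]$. By Lemma 6(a), interpolated arrays stay in their classes. A derivative in $x$ replaces $\mathbf K$ by $\nabla\mathbf K$ and creates a new argument. The operator $\sqrt nD_i$ preserves the kind of an argument, and $\mathcal L$ takes small arguments to small arguments. By (13), applying $\mathcal L$ to a common argument or to the base point produces a common argument and a small one. We obtain two rules, in both of which the base point retains grade $b$.

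**(D)** For $q\ge1$, the family $\sqrt nD_iF^l$ is a combination of terms of level $q-1$ on $I\setminus i$. In each, at most one common argument drops to grade $b-1$, and the others retain grade $b$.

**(L)** For $q\ge2$, we have $\mathcal LF^l=F_1^l+\mathsf A_iF_2^{i,l}$. Here $F_1$ is a combination of terms of level $q-2$ on $I$. In each, at most one common argument drops to grade $b-2$, and the others retain grade $b$. For fixed $i$, the family $F_2^{i,l}$ is a combination of terms of level $q-2$ on $I\setminus i$, with all grades at least $b-1$.

*Part (a).* Let $q=0$. Bound $\|F^l_S\|$ using $\widetilde N_0$, and remove the slot $u$ at cost $\sqrt d$. The base point and each common argument have the form $V_S+(D_lV)_S$, where $V_S=\mathcal O(1)$ does not involve $Z_l$ and $(D_lV)_S=\mathcal O(n^{-1/2})$. Small arguments are $\mathcal O(n^{-1/2})$. So (9) gives $F^l_S=\mathcal O(\sqrt d)$.

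For $q\ge1$, use (D) and (L) with $b=q+1$. In every resulting term, all grades exceed the level. The induction hypothesis and Lemma 6(a) give the claim.

*Part (b).* Let $q=0$. We have
$$\|(\mathsf A_lF^l)_S\|\le\sup_{\|u\|\le1}\frac1n\sum_{l\in S}\widetilde N_0\big(Z_l;u,Y^{1,l}_{S\setminus l},\dots,Y^{j,l}_{S\setminus l},X_S,\dots,X_S\big).$$
Remove each slot that holds a small argument. Each removal costs at most
$$\sqrt d\,\max_l\|Y^{a,l}_{S\setminus l}\|=\mathcal O(\varepsilon\log^Cn)=\mathcal O(1).$$
The remaining arguments have the form $V_S$, and do not vary with $l$. If one of them lacks grade $1$, factor out its norm and place it in the free slot $v$ of Lemma 5. Each of the others differs from $V_{S\setminus l}$ by $\mathcal O(n^{-1/2})$. Lemma 5 gives the bound $\mathcal O(1)$.

Now let $q\ge1$. By induction, $\mathsf A_lF^l\in\mathcal C_{q-1}(1)$. Part (a) at level $q-1$ gives $F^i\in\mathcal C_{q-1}(\sqrt d)$. With $b=q$, all terms produced by (D) and (L) satisfy the hypothesis of part (b). Therefore (14), the induction hypothesis and Lemma 6(a) give
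$$\sqrt n\,D_i\mathsf A_lF^l=n^{-1/2}F^i+\mathsf A_l(\sqrt nD_iF^l)\in\mathcal C_{q-1}(1),$$
and, when $q\ge2$,
$$\mathcal L\mathsf A_lF^l=\mathsf A_lF^l+\mathsf A_lF_1^l+\mathsf A_i\mathsf A_lF_2^{i,l}\in\mathcal C_{q-2}(1).$$
This completes the induction. ∎

### B.3 Completing the proof of Lemma 3

The array $S\mapsto|S|/n$ is fixed by $\mathcal L$ and has constant differences $1/n$, so it belongs to $\mathcal C_s(1)$. By Lemma 6(b), multiplication by $\omega(|S|/n)$ preserves each class $\mathcal C_s(\beta)$.

The array $S\mapsto n^{-1}\sum_{l\in S}g(Z_l,0)$ is $\mathcal O(\varepsilon)$ and is also fixed by $\mathcal L$. Its differences $g(Z_i,0)/n=\mathcal O(\varepsilon/\sqrt n)$ do not depend on $S$. Hence it belongs to $\mathcal C_s(\varepsilon)$.

We prove by induction on $a\le M$ that
$$\Delta^{(a)},P^{(a)}\in\mathcal C_s(\varepsilon),\qquad\Delta^{(a)}-P^{(a)}\in\mathcal C_s(\varepsilon^s). \tag{17}$$
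This is trivial for $a=0$. Suppose that it holds for $a$.

Define $\mathbf K(z,x):=\varepsilon^{-s}(g-g^\circ)(z,\varepsilon x)$ for $x\in\varepsilon^{-1}\mathbb B$. For $0\le j\le s$, Taylor's formula gives
$$|\langle u,\nabla^j\mathbf K(z,x)[v_1,\dots,v_j]\rangle|\le N_s(z;u,v_1,\dots,v_j,x,\dots,x),$$
with $s-j$ copies of $x$. Thus $\mathbf K$ is $s$-regular. Lemma 7(b), with base point $\Delta^{(a)}/\varepsilon$, gives
$$\Phi(\Delta^{(a)})-\Phi^\circ(\Delta^{(a)})\in\mathcal C_s(\varepsilon^s).$$

The maps $\nabla^jg(z,0)$, for $1\le j<s$, are constant in $x$ and hence $s$-regular. Lemma 7(b) and the two observations above give $P^{(a+1)}=\Phi^\circ(P^{(a)})\in\mathcal C_s(\varepsilon)$. Next, telescope $\Phi^\circ(\Delta^{(a)})-\Phi^\circ(P^{(a)})$ by changing one argument at a time. Every resulting expression has an argument $\Delta^{(a)}-P^{(a)}$, so the same lemma places this difference in $\mathcal C_s(\varepsilon^s)$.

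Hence $Y:=\Phi(\Delta^{(a)})$ belongs to $\mathcal C_s(\varepsilon)$, and $Y-P^{(a+1)}\in\mathcal C_s(\varepsilon^s)$. The map $x\mapsto\varepsilon^{-s}\{\Pi(\varepsilon x)-\varepsilon x\}$ has $j$-th derivative of norm at most $C\|x\|^{s-j}$ for $j\le s$. Lemma 6(b) gives $\Pi(Y)-Y\in\mathcal C_s(\varepsilon^s)$, which proves (17) for $a+1$.

Finally, apply Lemma 6(b) to the map $x\mapsto\varepsilon^{-s}\{\tau(\theta^*+\varepsilon x)-\tau^\circ(\varepsilon x)\}$, and to the multilinear expressions obtained by telescoping $\tau^\circ(\Delta)-\tau^\circ(P)$. This gives $R\in\mathcal C_s(\varepsilon^s)$. ∎

## Appendix C. Variance estimation: Proof of Proposition 1

Use the construction of Section 4.1 with $s=2$ and $k=1$. Put $y_i:=n(T_{[n]}-T_{[n]\setminus i})$, so that
$$n\widehat V_{\rm jac}^2=\frac{n-1}{n^2}\sum_{i=1}^n(y_i-\overline y)^2 .$$
The sample variance of the $\phi(Z_i)$ is $\nu^2+\mathcal O(n^{-1/2})$. It therefore suffices to prove that $y_i=\phi(Z_i)+\mathcal O(\varepsilon)$.

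Fix $i$, and put $S:=[n]\setminus i$, $x:=\Delta_S$ and $w:=(D_i\Delta)_S$. Since $\Delta\in\mathcal C_2(\varepsilon)$, both $x/\varepsilon$ and $\sqrt n\,w/\varepsilon$ satisfy the hypothesis of Lemma 5.

Let $\mathbf H:=n^{-1}\sum_{l\in S}\nabla g(Z_l,x)$. Bernstein's inequality over $1/4$-nets of the sphere gives $n^{-1}\sum_{l\in S}\nabla g(Z_l,0)=-\mathbf I+\mathcal O(\varepsilon)$. Applying Lemma 5 to $N_2(Z_l;u,v,x)$ then gives $\mathbf H=-\mathbf I+\mathcal O(\varepsilon)$.

By Lemma 1, the points $x$ and $x+w$ solve the normalized equations for $S$ and $[n]$ up to $\mathcal O(n^{-3})$. Subtract the two equations and expand about $x$. Lemma 5, applied to $N_2(Z_l;u,w,w)$, bounds the second-order remainder by $\mathcal O(\varepsilon^2/n)$. Thus
$$n\mathbf Hw+g(Z_i,x+w)=\mathcal O(\varepsilon^2).$$

Define $u:=-\mathbf H^{-\top}\nabla\tau(\theta^*+x)$ when $\|\mathbf H+\mathbf I\|\le1/2$, and $u:=\nabla\tau(\theta^*)$ on the complementary rare event. Then $(u,x)$ is independent of $Z_i$, and $u=\nabla\tau(\theta^*)+\mathcal O(\varepsilon)$. Using Lemma 1 and expanding $\tau$,
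$$y_i=\langle\nabla\tau(\theta^*+x),nw\rangle+\mathcal O(\varepsilon^2)=\langle u,g(Z_i,x+w)\rangle+\mathcal O(\varepsilon^2).$$
By (9),
$$|\langle u,g(Z_i,x+w)-g(Z_i,0)\rangle|\le N_1(Z_i;u,x+w)+N_2(Z_i;u,x+w,x+w)=\mathcal O(\varepsilon).$$
Finally, independence gives $\langle u,g(Z_i,0)\rangle=\phi(Z_i)+\mathcal O(\varepsilon)$. ∎

## Appendix D. An empirical process bound: Proof of Lemma 5

The proof combines two known ideas. The first comes from work on differential privacy and generalization [Dwo+15, Jun+20]: conditioning on a noisy version of a stable statistic changes the law of an observation only slightly. The second is the use of Gaussian perturbations and the entropy variational inequality to control a supremum over directions, as in [Oli16, Zhi24].

Relabel so that $S=\{1,\dots,m\}$, and let $\Lambda(V)$ denote the supremum in the lemma.

**Step 1: Adding noise.** Let $\widetilde V:=V+G/\sqrt d$, where $G$ is an independent standard Gaussian vector in $\mathbb R^{jd}$. A gauge is convex in each slot, so Jensen's inequality, applied one slot at a time, gives $\Lambda(V)\le\mathbb E_G\Lambda(\widetilde V)$. Let $U$ be obtained by normalizing each of the $j$ blocks of $\widetilde V$ to unit length. Since $\widetilde V=\mathcal O(1)$, homogeneity reduces the claim to $\Lambda(U)=\mathcal O(1)$.

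**Step 2: Conditioning on the noisy vector.** Let $p_l$ be the conditional Lebesgue density of $\widetilde V$ given $Z_1,\dots,Z_l$, and put $\varrho_l:=p_l(\widetilde V)/p_{l-1}(\widetilde V)$. If $j=0$, put $\varrho_l:=1$. By Bayes' formula, for any $f\ge0$,
$$\mathbb E\big[1\{\varrho_l\le2\}f(Z_l,\widetilde V)\mid\widetilde V,Z_1,\dots,Z_{l-1}\big]\le2\int f(z,\widetilde V)\,\mathbb P(dz). \tag{18}$$

We claim that $\{\varrho_l>2\}$ is rare. Let $V'$ be $V$ computed with $Z_l$ replaced by an independent copy. The hypothesis gives $t:=\sqrt d\,\|V-V'\|=\mathcal O(\varepsilon)$. Given $Z_1,\dots,Z_l$, the vector $V'+G/\sqrt d$ has density $p_{l-1}$. Let $\mu$ and $\mu'$ be the probabilities that $\widetilde V$ and $V'+G/\sqrt d$, respectively, fall in the set $\{p_l>2p_{l-1}\}$. Then $\mu\ge2\mu'$.

Now condition on everything except $G$. Under the law of $\widetilde V$, the log-likelihood ratio of the two Gaussian laws is distributed as $t^2/2+t\zeta$, with $\zeta$ standard normal. Therefore
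$$\mu\le\tfrac32\mu'+\mathbb P\big(t^2/2+t\zeta>\log\tfrac32\big).$$
The event on the right is rare, and $\tfrac32\mu'\le\tfrac34\mu$, which proves the claim. Hence the complement of $\mathcal G:=\{\max_l\varrho_l\le2\}$ is rare.

Suppose that $0\le f\le1$ and $\sup_y\mathbb Ef(Z,y)\le a$. Using $e^x\le1+2x$ on $[0,1]$ and applying (18) successively gives
$$\mathbb E\Big[1_{\mathcal G}\exp\sum_{l\in S}f(Z_l,\widetilde V)\Big]\le\mathbb E\prod_{l\in S}\Big(1+2\cdot1\{\varrho_l\le2\}f(Z_l,\widetilde V)\Big)\le e^{4na}. \tag{19}$$

**Step 3: The two free directions.** Write $N^{(l)}(u,v):=N(Z_l;u,v,U)$. Fix $\lambda\ge1$ and a nondecreasing function $\varphi:[0,\infty)\to[0,1]$. Let $a$ be the supremum of $\mathbb E\varphi(N(Z;u,v,w_1,\dots,w_j))$ over $\|u\|,\|v\|\le3\lambda$ and unit vectors $w_1,\dots,w_j$. We claim that, on $\mathcal G$,
$$\sup_{\|u\|,\|v\|\le1}\sum_{l\in S}\varphi\big(N^{(l)}(u,v)\big)\le8\Big(\frac d{\lambda^2}+4na+\Xi\Big), \tag{20}$$
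where $\Xi\ge0$ satisfies $\mathbb P(\Xi>x)\le e^{-x}$.

To prove this, let $\mu_{u,v}$ be the Gaussian law on $\mathbb R^{2d}$ with mean $(u,v)$ and covariance $\lambda^2\mathbf I/d$. Put
$$F(u',v'):=1\{\|u'\|,\|v'\|\le3\lambda\}\sum_{l\in S}\varphi\big(N^{(l)}(u',v')\big).$$
Write a draw from $\mu_{u,v}$ as $(u+\zeta_1,v+\zeta_2)$. The event $\{\|\zeta_1\|,\|\zeta_2\|\le2\lambda\}$ has probability at least $9/16$, and is invariant under changes of sign. By convexity in each slot, at least one of the four values $N^{(l)}(u\pm\zeta_1,v\pm\zeta_2)$ is at least $N^{(l)}(u,v)$. This gives the first inequality in
$$\frac18\sum_{l\in S}\varphi\big(N^{(l)}(u,v)\big)\le\int F\,d\mu_{u,v}\le\frac d{\lambda^2}+\log\int e^F\,d\mu_{0,0}.$$
The second is the Donsker–Varadhan inequality, since $\mathrm{KL}(\mu_{u,v}\|\mu_{0,0})\le d/\lambda^2$. By (19) and Fubini's theorem, $\mathbb E[1_{\mathcal G}\int e^Fd\mu_{0,0}]\le e^{4na}$. Markov's inequality now proves (20).

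**Step 4: Summing over levels.** Choose $b:=\log^Cn$ so large that $\mathbb P(9N(Z;\cdot)>b)\le1/n$ at all deterministic unit vectors.

First apply (20) with $\lambda=1$ and $\varphi(x)=\min\{x/b,1\}$, for which $a\le C/b$. On $\mathcal G$, for all $u,v$ in the unit ball,
$$\sum_{l\in S}\min\{N^{(l)}(u,v),b\}\le8(bd+Cn+b\,\Xi).$$
Next, for each integer $i\ge0$, apply (20) with $\lambda^2=2^i$ and $\varphi(x)=1\{x>2^ib\}$, for which $a\le1/n$. This gives
$$\#\{l\in S:N^{(l)}(u,v)>2^ib\}\le8(2^{-i}d+4+\Xi_i).$$

Let $H:=\max_l\sup_{\|u\|,\|v\|\le1}N^{(l)}(u,v)$. Removing both free slots gives $H\le d\max_lN''(Z_l;U)$ for a gauge $N''$. Applying (18) to powers of $N''$ shows that $1_{\mathcal G}N''(Z_l;U)=\mathcal O(1)$. Hence $1_{\mathcal G}H=\mathcal O(d\log^Cn)$.

For every $x\ge0$,
$$x\le\min\{x,b\}+\sum_{i\ge0}2^ib\,1\{x>2^ib\}.$$
When $x=N^{(l)}(u,v)$, only levels with $2^ib<H$ contribute. On $\mathcal G\cap\{H\le n^2\}$, we therefore have
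$$n\Lambda(U)\le8(bd+Cn+b\,\Xi)+8\sum_{0\le i\le2\log_2n}\big\{bd+H(4+\Xi_i)\big\}.$$
Restricted to this event, the right side is $\mathcal O(n+d\log^Cn)=\mathcal O(n)$. The complementary event is rare, and removing all slots gives the crude bound $\Lambda(U)=\mathcal O(n^C)$. Thus $\Lambda(U)=\mathcal O(1)$. ∎
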